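# Does $k$-means lose the mixture? Inverting the hard-assignment approximation of Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the error which $k$-means makes as an approximation of EM for Gaussian mixture models (GMMs) can, on the line, be undone exactly. The output of $k$-means consists of cluster sizes, cluster centers and one residual variance. It has as many degrees of freedom as a GMM with $C$ isotropic components of common variance, and we ask whether it determines that GMM. The answer has three parts. (A) In one dimension it does, for any cluster overlap and at every local optimum, and the GMM is found by following a curve that starts at the classical zero variance limit. (B) Matching the output obtained from $N$ data points on the line gives a log-likelihood deficit of order $1/N$, uniformly over bounded parameters and over initializations of $k$-means. (C) In $D$ dimensions and for $C\ge2$, the globally optimal output determines every GMM if and only if $D=1$ or $C=2$.

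## 1. Introduction

Clusters are often read as estimates of the components that generated the data. For hard assignments this reading is biased, because each cluster loses the tails of its own component and gains those of its neighbors. A biased summary may nevertheless contain everything needed to recover the components. We study whether this is so for $k$-means.

*$k$-means.* Let $p$ be a density on $\mathbb R^D$ with finite second moments, and let $C\ge2$. For a partition into cells $V_1,\dots,V_C$, define

$$
P_c=\int_{V_c}p,\qquad m_c=\frac1{P_c}\int_{V_c}y\,p,\qquad s^2=\frac1D\sum_{c=1}^C\int_{V_c}\|y-m_c\|^2p. \tag{1}
$$

We call $(P,m,s^2)$ the *output* of $p$ on the partition. The $k$-means algorithm (Lloyd, 1982) alternates between computing the centers $m_c$ and replacing the cells by their Voronoi cells. A *$k$-means solution* is a fixed point with $C$ distinct centers and non-empty clusters. It is *optimal* if it minimizes $J_p(m)=\int\min_c\|y-m_c\|^2p$. For a data set, integrals are replaced by averages.

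*GMM.* Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $Z$ be standard normal. We write $\mathcal G_C$ for the set of densities

$$
p=\nu*\varphi_\sigma,\qquad \nu=\sum_{c=1}^C\pi_c\,\delta_{\mu_c},\qquad \sigma>0,\quad \pi_c\ge0,\quad \sum_c\pi_c=1. \tag{2}
$$

A mixture is *proper* if its $C$ means are distinct and its weights are positive. Equal weights are a special case. The output of a $k$-means solution is never equal to $(\pi,\mu,\sigma^2)$, because $J_p(\mu)<D\sigma^2$ for distinct means.

**Related Work and Our Contribution.** Lücke and Forster (2019) derive $k$-means as truncated variational EM for (2) with equal weights. Their derivation keeps the variance finite. It makes $s^2$ part of the result of $k$-means, with free energy $-\log C-\frac D2\log(2\pi es^2)$. They also give an example in which $k$-means, started at the true means, moves away from them and lowers the likelihood. Once $s^2$ is included, however, the output (1) has exactly as many degrees of freedom as the model (2). This suggests our question: *can the approximation be inverted?*

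The inconsistency of hard assignments is classical (Bryant and Williamson, 1978). It has been studied more recently by Mixon et al. (2017) and Serov et al. (2026). Guarantees for optimal partitions (Liu and Tan, 2019) and descriptions of poor local optima (Qian et al., 2022) assume separated clusters. Closest to our aim is adjusted Viterbi training (Lember and Koloydenko, 2007), which corrects the updates so that the true parameters asymptotically become a fixed point. That property does not exclude other parameters which explain the same clusters. To our knowledge, global uniqueness has not been addressed.

Our methods have several sources. Matching the output of a biased procedure is the principle of indirect inference (Gouriéroux et al., 1993). Counting zeros after Gaussian smoothing, and testing with non-negative functions that have double zeros, belong to the theory of Chebyshev systems (Karlin and Studden, 1966). Such test functions also underlie super-resolution without separation (Schiebinger et al., 2018). For the first $2C$ polynomial moments, the analogous inversion is due to Lindsay (1989), and its optimal rates to Wu and Yang (2020).

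We observe that the statistics which $k$-means already computes have the same structure as these moments, although none has degree above two. This gives uniqueness (Sec. 2), an inversion procedure (Sec. 3) and finite sample guarantees (Sec. 5). A separate geometric argument shows where invertibility ends (Sec. 4).

## 2. $k$-means outputs and GMMs on the line

Let $D=1$. Fix thresholds $t_1<\dots<t_{C-1}$ and cells $V_c=(t_{c-1},t_c)$, where $t_0=-\infty$ and $t_C=\infty$. The thresholds need not belong to a $k$-means solution.

Let $\mathcal A$ be the $2C$-dimensional space of functions that are affine on each cell, with jumps allowed. Two densities have the same $(P,m)$ if and only if they give the same integral to every $\ell\in\mathcal A$. For a function $g$ of polynomial growth, put $g_\sigma(x)=\mathbb E\,g(x+\sigma Z)$. Then

$$
\int g\,(\nu*\varphi_\sigma)=\int g_\sigma\,d\nu .
$$

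Zeros are always real and counted with multiplicity.

**Proposition 1**
Let $\sigma>0$ and $\ell\in\mathcal A$. The function $(y^2+\ell)_\sigma$ has at most $2C$ zeros. If $\ell\ne0$, then $\ell_\sigma$ has at most $2C-1$ zeros, and at most $2C-2$ if $\ell$ is constant on $V_C$.

**Proof**
Say that $g$ has at most $n$ sign changes if $\mathbb R$ splits into $n+1$ intervals, on each of which $g\ge0$ or $g\le0$ almost everywhere. We recall why $g_\sigma$ then has at most $n$ zeros, provided $g\neq0$.

We have $g_\sigma(x)=e^{-x^2/2\sigma^2}G(x/\sigma^2)$ with $G(u)=\int e^{uy}g(y)\varphi_\sigma(y)\,dy$. For $n=0$ there are no zeros. Otherwise take $n$ minimal, and let $\xi$ be one of the splitting points. The function $(y-\xi)g(y)$ has at most $n-1$ sign changes, and its transform is $e^{u\xi}(e^{-u\xi}G)'$. The claim follows by induction and Rolle's theorem.

For $\ell\in\mathcal A$, each cell splits into two intervals of constant sign, and one interval suffices where $\ell$ is constant. This gives the bounds $2C-1$ and $2C-2$. The function $y^2+\ell$ is convex on each cell. Its negative set is therefore a union of at most $C$ intervals, so it has at most $2C$ sign changes.
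□

The last step is the reason why a single pooled variance is the appropriate additional statistic.

**Corollary 1**
Let $\sigma>0$ and $\mu_1,\dots,\mu_C\in\mathbb R$, with repetitions allowed. Put $\omega(x)=\prod_c(x-\mu_c)^2$.

(i) For every smooth $k$, there is exactly one $\ell\in\mathcal A$ such that $k-\ell_\sigma$ vanishes at the $2C$ zeros of $\omega$.

(ii) There is a function $w=y^2+\ell$, with $\ell\in\mathcal A$, such that $w_\sigma/\omega$ extends to a continuous, strictly positive function on $\mathbb R$.

**Proof**
Part (i) is a square linear system, whose kernel is trivial by Prop. 1. Applying it to $k=-(y^2)_\sigma$ gives a $w$ such that $w_\sigma$ vanishes at the zeros of $\omega$. By Prop. 1, the quotient $w_\sigma/\omega$ has no zeros. It is positive because $w_\sigma(x)\to\infty$ as $|x|\to\infty$.
□

We can now compare a GMM with all Gaussian mixtures of at least its variance, however many components they have.

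**Proposition 2**
Let $p=\nu*\varphi_\sigma\in\mathcal G_C$. Let $p'=\nu'*\varphi_{\sigma'}$, where $\sigma'\ge\sigma$ and $\nu'$ is any probability measure with finite second moment. If $p$ and $p'$ have the same $(P,m)$, then

$$
s^2(p')\ge s^2(p),
$$

with equality only if $\sigma'=\sigma$ and $\nu'=\nu$.

**Proof**
Choose $C$ distinct points $\mu_c$ that include the atoms of $\nu$, and take $w$ from Corollary 1. Put $\tau^2=\sigma'^2-\sigma^2$ and $\lambda=\nu'*\varphi_\tau$, with $\lambda=\nu'$ if $\tau=0$. Thus $p'=\lambda*\varphi_\sigma$.

We have $s^2=\int y^2p-\sum_cP_cm_c^2$, and the two densities agree on $\mathcal A$. Hence

$$
s^2(p')-s^2(p)=\int w\,(p'-p)=\int w_\sigma\,d\lambda\ \ge\ 0. \tag{3}
$$

Equality forces $\lambda$ to be supported on the points $\mu_c$, and therefore $\tau=0$. By Corollary 1(i), for each $c$ some $\ell_\sigma$ equals one at $\mu_c$ and zero at the other points. The weights of $\nu$ and $\nu'$ consequently agree.
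□

**Corollary 2**
For $D=1$, the output of any $k$-means solution for $p\in\mathcal G_C$ determines $p$ within $\mathcal G_C$.

**Proof**
The centers determine the thresholds $t_c=(m_c+m_{c+1})/2$. Given two candidates, order them by variance and apply Prop. 2.
□

The solution need not be optimal. Even one that merges two distant components and splits a third determines all three.

## 3. From the zero variance limit to the true variance

As $\sigma\to0$, the GMM with weights $P$ and means $m$ reproduces the cluster sizes $P$ and centers $m$. This familiar limit is one end of a curve of GMMs that all do so exactly.

**Proposition 3**
Let $D=1$, $P_c>0$, $\sum_cP_c=1$ and $m_c\in V_c$. The members of $\mathcal G_C$ with sizes $P$ and centers $m$ form a continuous curve $p^\sigma$, indexed by their standard deviation $\sigma$. Its weights and means tend to $(P,m)$ as $\sigma\to0$. Along the curve, $s^2$ increases strictly and continuously from zero. For some $\bar\sigma<\infty$, the mixtures with $\sigma<\bar\sigma$ are proper, and one of the following holds:

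(i) The index set is $(0,\bar\sigma)$, and $s^2(p^\sigma)\to\infty$ as $\sigma\to\bar\sigma$.

(ii) The index set is $(0,\bar\sigma]$, and $p^{\bar\sigma}$ has fewer than $C$ components.

**Proof**
By Prop. 2, there is at most one such mixture for each $\sigma$, and $s^2$ is strictly increasing in $\sigma$. The equations to be solved are

$$
\sum_c\pi_c\,\ell_\sigma(\mu_c)=\sum_cP_c\,\ell(m_c)\qquad\text{for all }\ell\in\mathcal A. \tag{4}
$$

They include $\sum_c\pi_c=1$. At a proper mixture, their Jacobian in $(\pi,\mu)$ is non-singular by Corollary 1(i).

Near $(x,\sigma)=(m_c,0)$, the difference $\ell_\sigma(x)-\ell(x)$ consists of Gaussian tail terms, which vanish with all derivatives as $\sigma\to0$. The system is therefore smooth up to $\sigma=0$. There it reads $\pi_c=P_c$ and $\pi_c\mu_c=P_cm_c$, and is again non-singular. The implicit function theorem gives a smooth curve of proper mixtures starting at $(P,m)$. Let $(0,\bar\sigma)$ be its maximal interval. The choice $\ell=|y-t_1|$ shows $\bar\sigma<\infty$, because then $\ell_\sigma\ge\sigma\sqrt{2/\pi}$.

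If $s^2$ is unbounded on this interval, Prop. 2 excludes any mixture with $\sigma\ge\bar\sigma$. This is case (i).

Suppose that $s^2$ is bounded. The mixing measures then have bounded second moments. Along a subsequence $\sigma\to\bar\sigma$, they converge weakly to some $\bar\nu$ with at most $C$ atoms. The functions $\ell_\sigma$ converge locally uniformly and grow at most linearly, so $\bar p=\bar\nu*\varphi_{\bar\sigma}$ satisfies (4). By uniqueness, the limit does not depend on the subsequence. If $\bar p$ were proper, the implicit function theorem would extend the curve. So $\bar p$ has fewer than $C$ components. Fatou's lemma gives $s^2(\bar p)\le\lim s^2(p^\sigma)$, and Prop. 2 gives the reverse inequality.

It remains to exclude $\sigma>\bar\sigma$. Choose $C-1$ distinct points that include the atoms of $\bar\nu$. The functions in $\mathcal A$ that are constant on $V_C$ form a space of dimension $2C-1$. It contains some $\ell\ne0$ for which $\ell_{\bar\sigma}$ has double zeros at these points. By Prop. 1 there are no further zeros, so we may assume $\ell_{\bar\sigma}\ge0$. Then $\int\ell\,\bar p=0$, whereas $\int\ell\,p'>0$ for every mixture $p'$ of larger variance. This is case (ii).
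□

Prop. 3 does not assume that the data came from a GMM. Every output with $s^2>0$ is matched by exactly one member of $\mathcal G_C$, with one exception. There is no match if $(P,m)$ is already produced by a mixture with fewer components and $s^2$ exceeds the residual variance of that mixture.

Differentiating (4) with respect to $\sigma^2$ gives the non-singular linear system

$$
\sum_c\big[\dot\pi_c\,\ell_\sigma(\mu_c)+\pi_c\dot\mu_c\,\ell_\sigma'(\mu_c)\big]=-\frac12\sum_c\pi_c\,\ell''_\sigma(\mu_c),\qquad \ell\in\mathcal A. \tag{5}
$$

We obtain Alg. 1, which does not revisit the data.

> **Algorithm 1: Inverse $k$-means.**
> 1. Take a $k$-means output $(P,m,s^2)$ and fix its thresholds.
> 2. Start at $(\pi,\mu,\sigma^2)=(P,m,0)$ and increase $\sigma^2$, following (5).
> 3. Stop when $\sigma^2+\sum_c\pi_c\mu_c^2=s^2+\sum_cP_cm_c^2$, or when the curve ends.

## 4. $k$-means outputs in higher dimensions

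The one-dimensional result extends to cells that are parallel slabs. Such cells arise when $k$-means is run on a projection of the data. Recovering the remaining coordinates by a linear system follows the idea of Lindsay and Basak (1993).

**Corollary 3**
Let $u$ be a unit vector and $V_c=\{t_{c-1}<u\cdot y<t_c\}$. Let $p\in\mathcal G_C$ be proper, with distinct projections $u\cdot\mu_c$. Then $P$, $m$ and the residual variance $s_u^2$ along $u$ determine $p$ within $\mathcal G_C$.

**Proof**
Prop. 2 determines $\sigma$, the weights and the projected means. The components orthogonal to $u$ satisfy

$$
P_c\,m_c^\perp=\sum_j\Pr(\mu_j+\sigma Z\in V_c)\;\pi_j\,\mu_j^\perp. \tag{6}
$$

The matrix of probabilities is known at this point. It is non-singular, because a non-zero step function on $C$ intervals has at most $C-1$ sign changes. Its smoothing therefore cannot vanish at all $C$ projected means.
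□

For a proper mixture, almost every direction $u$ qualifies. However, $k$-means in $\mathbb R^D$ chooses its own cells, and even an optimal choice can lose information.

**Proposition 4**
(i) Let $D=1$ or $C=2$. If two members of $\mathcal G_C$ have optimal $k$-means solutions with the same output, then they are equal.

(ii) Let $D\ge2$ and $C\ge3$. There is a continuum of proper mixtures in $\mathcal G_C$ that all have the same optimal solutions, with the same outputs. For $D\ge3$, they can be chosen with equal weights.

**Proof**
Part (ii) is proved in Suppl. A. By Corollary 2, only $C=2$ and $D\ge2$ remain for part (i).

Place the origin at $\mathbb E\,y=P_1m_1+P_2m_2$. Then $m_c=x_cu$ for a unit vector $u$, and

$$
J_p(m)=\mathbb E\|y\|^2-\mathbb E\max_c\,(2x_c\,u\cdot y-x_c^2).
$$

Suppose that $p$ is proper and $u\perp\mu_2-\mu_1$, so that $u\cdot y\sim\mathcal N(0,\sigma^2)$. Turning $u$ into the direction of $\mu_2-\mu_1$ adds an independent, centered, non-constant term to this variable. The Gaussian smoothing of a convex, non-affine function is strictly convex. By Jensen's inequality the cost decreases, which contradicts optimality.

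So either $p$ is a single Gaussian or its projected means are distinct. In both cases the means lie on the line $\mathbb Ru$, in the second case by (6). Hence

$$
Ds^2=s_u^2+(D-1)\sigma^2 .
$$

For two candidates with $\sigma\le\sigma'$, Prop. 2 gives $s_u^2\le s_u'^2$. Equal totals force equality in both terms, and Prop. 2 shows that the candidates coincide.
□

The example for part (ii) has two almost coincident components and a distant third. The optimal solution spends two centers on the pair, but aligns them exactly with the third component. The actual displacement within the pair then affects the output only through $s^2$.

## 5. Applications of Theoretical Results

We return to $D=1$ and consider finite data sets. For $M>1$, let $\mathcal G_{C,M}$ contain the mixtures (2) with $|\mu_c|\le M$ and $1/M\le\sigma\le M$. Means may coincide and weights may vanish. Let $\mathcal T_R$ contain the threshold vectors with $|t_c|\le R$ and consecutive gaps of at least $1/R$. We write the output in the equivalent linear form

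$$
T(p)=\Big(\big(\textstyle\int_{V_c}p\big)_c,\ \big(\int_{V_c}y\,p\big)_c,\ \int y^2p\Big).
$$

The parameters can depend on $T$ in a singular way, for example when components merge. The density is nevertheless stable.

**Proposition 5**
There is a constant $K=K(C,M,R)$ such that, for all thresholds in $\mathcal T_R$ and all $p,p'\in\mathcal G_{C,M}$,

$$
D_{\rm KL}(p\,\|\,p')\le K\,\|T(p)-T(p')\|^2,\qquad |\sigma^2-\sigma'^2|^C\le K\,\|T(p)-T(p')\|. \tag{7}
$$

The proof is a quantitative version of (3) and is given in Suppl. B.

For a $k$-means solution on $N$ data points, let $T_N$ be the empirical version of $T$. Let $\hat p$ minimize $\|T(p')-T_N\|$ over $p'\in\mathcal G_{C,M}$. This estimate depends on the data only through the $k$-means output.

**Corollary 4**
For every $\eta>0$ there are $K$ and $N_0$, depending only on $C$, $M$ and $\eta$, with the following property. Draw $N\ge N_0$ independent points from any $p\in\mathcal G_{C,M}$. With probability at least $1-\eta$, simultaneously for all $k$-means solutions on these points,

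$$
D_{\rm KL}(p\,\|\,\hat p)\le\frac KN,\qquad |\hat\sigma^2-\sigma^2|\le K\,N^{-1/(2C)}. \tag{8}
$$

If $p$ is fixed and proper, with $|\mu_c|<M$ and $1/M<\sigma<M$, then with probability tending to one $\hat p$ is the result of Alg. 1 for every solution.

**Proof**
By Suppl. C, with probability at least $1-\eta/2$ all solutions have thresholds in one set $\mathcal T_R$, where $R=R(C,M,\eta)$.

The functions $1_I$ and $y1_I$, with $I$ an interval, form VC-subgraph classes with envelope $1+|y|$. For such a class, the expected maximal deviation of the empirical means is at most a constant times $N^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Thms. 2.6.7 and 2.14.1). The mean of $y^2$ is controlled by its variance. With probability at least $1-\eta/2$, we thus have $\|T_N-T(p)\|\le K/\sqrt N$ for all thresholds. Since $\|T(\hat p)-T(p)\|\le2\|T_N-T(p)\|$, Prop. 5 gives (8).

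For the last claim, regard $T$ as a function of the $2C+1$ variables $(\pi,\mu,\sigma^2)$, with unnormalized weights. A vector in the kernel of its Jacobian satisfies

$$
\sum_c\Big[\delta\pi_c\,g_\sigma(\mu_c)+\pi_c\,\delta\mu_c\,g_\sigma'(\mu_c)+\tfrac12\pi_c\,\delta(\sigma^2)\,g''_\sigma(\mu_c)\Big]=0
$$

for all $g\in\mathcal A+\mathbb Ry^2$. Taking $g=w$ gives $\delta(\sigma^2)=0$, because $w_\sigma''(\mu_c)>0$. Corollary 1(i) then gives $\delta\pi=\delta\mu=0$. The inverse function theorem applies uniformly over the compact set $\mathcal T_R$. On the events above, for large $N$, each $T_N$ is therefore matched exactly by a mixture near $p$. Its weights sum to one because the cluster sizes do. By Prop. 3, Alg. 1 returns this mixture. Finally, $\eta$ was arbitrary.
□

The divergence in (8) is the amount by which the expected log-likelihood of $\hat p$ falls short of that of the true model. The rate for the variance is the one that Wu and Yang (2020) show to be minimax optimal without separation. Here it is reached from any local optimum of $k$-means. Our constants come from compactness and may be very large, so (8) does not imply that all local optima are equally useful at a given $N$.

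## 6. Numerical Illustration

Consider $p=\frac12\mathcal N(-\mu,\sigma^2)+\frac12\mathcal N(\mu,\sigma^2)$. With $\Phi$ the standard normal distribution function, the symmetric $k$-means solution has centers $\pm m$, where

$$
m=\mu\big(2\Phi(\mu/\sigma)-1\big)+2\sigma\varphi_1(\mu/\sigma),\qquad s^2=\mu^2+\sigma^2-m^2 .
$$

For $\mu=\sigma=1$, we get $m\approx1.167$ and $s^2\approx0.639$. The centers are about 17% too far apart, and the variance is about 36% too small. Evaluating these formulas at fixed $m$ gives the curve of Prop. 3:

| $\mu/\sigma$ | $\sigma$ | $\mu$ | $s^2$ |
|---|---|---|---|
| $\infty$ | 0 | 1.167 | 0 |
| 2 | 0.578 | 1.157 | 0.312 |
| **1** | **1.000** | **1.000** | **0.639** |
| 0.5 | 1.303 | 0.651 | 0.760 |
| 0 | 1.462 | 0 | 0.777 |

Alg. 1 starts in the first row and stops in the third. The last row is a single Gaussian, so this example belongs to case (ii) of Prop. 3.

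## 7. Conclusion

On the line, the output of $k$-means retains the entire generating GMM. The sizes and centers fix a curve of mixtures, and the residual variance, or equivalently the free energy, selects the true one. In any dimension, an optimal solution also retains a mixture of two components. For all other $D$ and $C\geq2$, even an optimal solution can lose the mixture.

Our counterexamples are special configurations. We leave open whether a generic mixture is determined for $D\ge2$, and what happens for equal weights when $D=2$. The truncated soft assignments of the $k$-means-$C'$ algorithm of Lücke and Forster (2019) are also not covered. On the line, however, one final pass of hard assignments to $C$ distinct centers makes Props. 2 and 3 applicable, because they hold for arbitrary thresholds.

# Supplement

## A. Different GMMs with the same optimal output

We prove Prop. 4(ii), using three standard facts.

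- For a density with finite second moments, optimal centers exist, are distinct and form a $k$-means solution. The optimal cost is strictly decreasing in $C$ (Graf and Luschgy, 2000, Sec. 4).
- Put $a=\sqrt{2/\pi}$. Two centers for $\mathcal N(0,I)$ cost at least $D-a^2$, with equality only for $\pm au$, $\|u\|=1$. Indeed, the centers of a solution lie on a line through the origin, and the one-dimensional solution is unique (Trushkin, 1982).
- The function $h(m)=\mathbb E\min_c\|Z-m_c\|^2$ is twice continuously differentiable where the centers are distinct. Its second derivatives consist of cell masses and integrals over Voronoi faces (Pollard, 1982, Lemma C), which are continuous in $m$ by dominated convergence.

Let $e$ be a unit vector, and put $\xi_c=(3c-8)\Delta$ for $c=3,\dots,C$. Thus $\xi_3=\Delta$, $\xi_4=4\Delta$, and so on. We begin with a mixture of $C-1$ components,

$$
p_0(y)=\frac2C\,\varphi_1(y)+\frac1C\sum_{c=3}^C\varphi_1(y-\xi_ce).
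$$

In Steps 1–3, $m$ is any optimal solution for $p_0$ with $C$ centers, $x_c=e\cdot m_c$, and limits refer to $\Delta\to\infty$.

*Step 1: the additional center splits the heaviest component.* The reference configuration $m^*=(ae,-ae,\xi_3e,\dots,\xi_Ce)$ costs at most $J^*=D-2a^2/C$. Bounded cost forces a center of $m$ within bounded distance of each true mean. Along a subsequence, the remaining center either stays within bounded distance of one true mean or moves away from all of them.

The limiting cost is then a weighted sum of costs for separate Gaussians. At most one of these Gaussians has two centers, and a single center at offset $\delta$ costs $D+\|\delta\|^2$. The limit can be at most $J^*$ only if, after relabeling,

$$
m_c-\xi_ce\to0\ \ (c\ge3),\qquad \|m_1\|\to a,\qquad m_1+m_2\to0 .
$$

We choose the labels so that $x_1\ge x_2$.

*Step 2: the split aligns with $e$.* Let $J_{\rm sep}$ be the cost when the component at the origin may use only $m_1,m_2$, and the component at $\xi_ce$ only $m_c$. Write $J_{p_0}=J_{\rm sep}-G$. Since $J_{\rm sep}(m)\ge J^*=J_{\rm sep}(m^*)$, optimality gives $G(m)\ge G(m^*)$.

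Suppose that a true mean $\mu$ lies on the $m_c$ side of the bisector of $m_c$ and $m_j$, at distance $r$ from it. If $r$ and $\|m_c-m_j\|$ are of order $\Delta$, then

$$
\mathbb E\big(\|\mu+Z-m_c\|^2-\|\mu+Z-m_j\|^2\big)_+=2\|m_c-m_j\|\,\mathbb E(Z_1-r)_+=e^{-r^2/2+O(\log\Delta)} .
$$

The gain $G(m^*)$ is at least $1/C$ times such a term with $r=(\Delta-a)/2$. The gain $G(m)$ is at most a sum of such terms, one for each component and each center it was not allowed to use. For the component at the origin, we compare with $m_1$. The distances in this sum are:

- $(\Delta-x_1)/2+o(1)$ and $(\Delta-x_2)/2+o(1)$, for the mean $\Delta e$ and the centers $m_1,m_2$;
- $(\Delta+x_1)/2+o(1)$, for the mean $0$ and the center $m_3$;
- at least $\Delta$ in all other cases.

The smallest is $(\Delta-x_1)/2+o(1)$. Thus $G(m)\ge G(m^*)$ implies $x_1\ge a-o(1)$. By Step 1, $m_1\to ae$ and $m_2\to-ae$.

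*Step 3: the alignment is exact.* For any configuration of distinct centers, let $F_{cj}$ be the common face of the cells $c$ and $j$. Define a symmetric $C\times C$ matrix $Q$ and a vector $\beta$ by

$$
\alpha_{cj}=\frac{\int_{F_{cj}}p_0}{\|m_c-m_j\|},\qquad (Qz)_c=P_cz_c-\sum_{j\ne c}\alpha_{cj}(z_c-z_j),\qquad \beta_c=\frac1C\sum_{j\ge3}\xi_j\Pr(\xi_je+Z\in V_c).
$$

The divergence theorem, applied to $\int_{V_c}\nabla p_0$, gives $\int_{V_c}y\,p_0=\beta_ce+\sum_j\alpha_{cj}(m_c-m_j)$. Hence

$$
\tfrac12\nabla_{m_c}J_{p_0}=\sum_jQ_{cj}\,m_j-\beta_c\,e. \tag{9}
$$

At the optimum we therefore have $Qx=\beta$. We also have $Qz=0$ whenever $z$ lists the coordinates of the centers in a direction orthogonal to $e$. We show that $Q$ is positive definite for large $\Delta$.

Let $r=(\Delta-a)/2+o(1)$ be the distance from $\Delta e$ to the bisector of $m_1$ and $m_3$. Put $\kappa=e^{-r^2/2}/(C\sqrt{2\pi})$. After rescaling by $1/\Delta$, the cells converge on bounded sets to slabs in the order $2,1,3,\dots,C$, with boundaries $0,\frac12,\frac52,\dots$. For large $\Delta$, faces between cells that are not neighbors in this order thus lie outside the ball of radius $10C\Delta$. They satisfy $\alpha_{cj}=o(\kappa/\Delta)$.

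Within distance $0.9\Delta$ of $\Delta e$, the cell $V_1$ coincides with a half-space at distance $r$, and $V_2$ is absent. The means $\xi_je$ with $j\ge4$ are farther than $\Delta$ from both cells. Mills' ratio and $\Delta/r\to2$ give

$$
\beta_1=(2+o(1))\kappa,\qquad \beta_2=o(\kappa).
$$

Every true mean other than $\Delta e$ is at distance at least $r+a-o(1)$ from the bisector of $m_1$ and $m_3$. Integrating $p_0$ over this whole bisector gives

$$
0\le\alpha_{13}\,x_3\le(1+o(1))\kappa .
$$

Now take $v=(x_1,x_2,0,\dots,0)$. For $c\le2$ we have $(Qv)_c=\beta_c-\sum_{j\ge3}\alpha_{cj}x_j$. For $c\ge3$ we have $(Qv)_c=\alpha_{c1}x_1+\alpha_{c2}x_2$. The estimates above yield

$$
v^\top Qv\ge(a-o(1))\kappa,\qquad \|Qv\|=O(\kappa).
$$

All $P_c$ tend to $1/C$, and all $\alpha_{cj}$ with $\{c,j\}\ne\{1,2\}$ tend to zero. So $z^\top Qz\ge\|z\|^2/(2C)$ whenever $z_1=z_2$. Every vector can be written as $\gamma v+z$ with $z_1=z_2$, and

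$$
(\gamma v+z)^\top Q(\gamma v+z)\ \ge\ \frac a2\,\kappa\gamma^2-O(\kappa)\,|\gamma|\,\|z\|+\frac{\|z\|^2}{2C}.
$$

Since $\kappa\to0$, this form is positive definite. We fix $\Delta$ so large that this holds at every optimum. All optimal centers for $p_0$ then lie on the axis $\mathbb Re$.

*Step 4: a perturbation that leaves the optima unchanged.* Choose a unit vector $e'\perp e$, a number $\rho\in[\frac13,\frac12]$ and $b>0$. Replace the component at the origin by two components with weights $2\rho/C$ and $2(1-\rho)/C$, and with means

$$
b\sqrt{\tfrac{1-\rho}{\rho}}\;e'\qquad\text{and}\qquad -b\sqrt{\tfrac{\rho}{1-\rho}}\;e' .
$$

The resulting mixture $p$ is proper. It has the same marginal along $e$ as $p_0$, and $\mathbb E[y^\perp\mid e\cdot y]=0$. Write a configuration as $(x,z)$, with axial part $x$ and transverse part $z$. For $z=0$ and distinct $x_c$, the cells are slabs, and so

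$$
\nabla_zJ_p(x,0)=0,\qquad J_p(x,0)=J_{p_0}(x,0)+2b^2/C. \tag{10}
$$

Let $S$ be the set of minimizers of $J_{p_0}$. Sublevel sets just above the minimum are compact, because $C-1$ centers are strictly worse than $C$. Coupling the two mixtures gives $|J_p^{1/2}-J_{p_0}^{1/2}|\le b$ everywhere. The minimizers of $J_p$ therefore approach $S$ as $b\to0$.

By (9) and the continuity of $Q$, the transverse Hessian of $J_{p_0}$ on $S$ is $2Q\otimes I$, which is positive definite. Moreover, $J_p$ is a weighted sum of translates of $h$. It thus converges to $J_{p_0}$ in $C^2$ near $S$, uniformly in $\rho$ and $e'$. For small $b$, the function $J_p$ is consequently strictly convex in $z$ on balls of a fixed radius around the points of $S$. By (10), its minimizers have $z=0$ and form exactly the set $S$.

Fix such a $b$. At each point of $S$, the cluster sizes and the cost do not depend on $\rho$ or $e'$. Varying $\rho$ gives the required continuum for $D\ge2$. For $D\ge3$, take $\rho=\frac12$, so that all weights are $1/C$, and vary $e'$.
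□

## B. Stability of the inversion

We prove Prop. 5. Below, $K$ denotes constants that depend only on $C$, $M$ and $R$. Put $\varepsilon=\|T(p)-T(p')\|$. We bound the divergence in both directions, so we may assume $\sigma\le\sigma'$. As in Prop. 2, write $p=\nu*\varphi_\sigma$ and $p'=\lambda*\varphi_\sigma$, with $\lambda=\nu'*\varphi_\tau$. Let $\omega$ be formed from the means of $p$, and list its zeros as $z_1,\dots,z_{2C}$.

*Uniform interpolation.* For smooth $k$, let $Ik=\ell_\sigma$ be the interpolant of Corollary 1(i). Its defining equations say that the divided differences of $k-Ik$ on $z_1,\dots,z_j$ vanish for $j=1,\dots,2C$. In the basis $1_{V_c},\,y1_{V_c}$, the matrix of this system is non-singular. It is continuous in $(\mu,\sigma,t)$, also where nodes coincide. By compactness its inverse is bounded. The coefficients of $Ik$ are therefore at most

$$
K\max_{j<2C}\ \sup_{|x|\le M}\|k^{(j)}(x)\|. \tag{11}
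$$

The same holds for functions $k$ with values in a Hilbert space.

*The variance.* By (11), the function $w$ of Corollary 1 has bounded coefficients. In particular, $w_\sigma(x)\ge x^2-K(1+|x|)$. The quotient $w_\sigma(x)/\omega(x)$ is the divided difference of $w_\sigma$ on $z_1,\dots,z_{2C},x$. It is positive and jointly continuous in $(x,\mu,\sigma,t)$. These facts give $w_\sigma\ge\min(\omega,1)/K$ on $\mathbb R$. Hence

$$
\int\min(\omega,1)\,d\lambda\ \le\ K\int w_\sigma\,d(\lambda-\nu)\ \le\ K\varepsilon. \tag{12}
$$

If $\tau>0$, the density of $\lambda$ is at most $1/(\tau\sqrt{2\pi})$. At least half of its mass then lies at distance at least $\tau/(2C)$ from all $\mu_c$. As $\tau\le M$, (12) implies

$$
\tau^{2C}\le K\varepsilon, \tag{13}
$$

which is the second inequality in (7).

*The density.* Let $H$ be the $L^2$ space with weight $W(y)=\exp\big((|y|+M)^2/2\sigma^2\big)$. Both $1/p$ and $1/p'$ are at most $KW$. The KL-divergence is bounded by the $\chi^2$-divergence, so in either direction it is at most $K\|p-p'\|_H^2$.

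Consider the smooth $H$-valued function $k(x)=\varphi_\sigma(\cdot-x)$. Gaussian integration shows that $\|k(x)\|_H\le Ke^{Kx^2}$, and that its derivatives up to order $2C$ are uniformly bounded for $|x|\le2M$. By (11) and the remainder formula for divided differences, $f=k-Ik$ satisfies

$$
\|f(x)\|_H\le K\min(\omega(x),1)\quad\text{for }|x|\le2M,\qquad \|f(x)\|_H\le K_1e^{K_1x^2}\quad\text{for all }x,
$$

with a constant $K_1=K_1(C,M,R)$. Since $f$ vanishes on the atoms of $\nu$,

$$
p'-p=\int Ik\,d(\lambda-\nu)+\int_{|x|\le2M}f\,d\lambda+\int_{|x|>2M}f\,d\lambda .
$$

The first term has norm at most $K\varepsilon$ by (11), and so has the second by (12). The third vanishes if $\tau=0$. Otherwise the density of $\lambda$ at $|x|>2M$ is at most $\varphi_\tau(x/2)$. For $\tau^2\le1/(16K_1)$, the third term thus has norm at most

$$
K\Pr\big(|Z|>M/(\sqrt2\,\tau)\big)\le K\tau^{2C}\le K\varepsilon .
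$$

This proves the first inequality in (7) for such $\tau$. For larger $\tau$, (13) gives $\varepsilon\ge1/K$. The inequality then holds because $|\log(p/p')|\le K(1+y^2)$ bounds the divergence on all of $\mathcal G_{C,M}$.
□

## C. Thresholds of $k$-means solutions on finite data sets

We show that, for large $N$ and with probability at least $1-\eta/2$, all solutions have thresholds in one set $\mathcal T_R$. All bounds are uniform over $p\in\mathcal G_{C,M}$. Almost surely no data point lies on a threshold, since this would be one of finitely many non-trivial linear relations among the data.

*The thresholds are bounded.* Let $G(t)=\Pr(y>t)$, and let $G_N$ be its empirical version. We use the linear bounds for empirical distribution functions (Shorack and Wellner, 1986, Ch. 10). They provide an $L=L(\eta)$ such that, with probability at least $1-\eta/8$, we have $G_N\le LG$ everywhere and $G_N\ge G/L$ wherever $G_N>0$.

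For $t\ge M$, each Gaussian component has mean excess at most $\sigma\le M$ over $t$. Thus $\int_t^\infty G\le MG(t)$. On the event above, the mean of the data points exceeding $t$, if there are any, is therefore at most $t+B$, where $B=L^2M$.

Suppose that $t_{c-1}\le r$ for some $r\ge M$. Then $m_c\le r+B$. If $t_c\ge M$, we also have $t_c-m_c=m_{c+1}-t_c\le B$. In either case $t_c\le r+2B$. Induction from $t_0=-\infty$ gives $t_c\le R_0:=M+2CB$ for all $c<C$. By symmetry, $t_c\ge-R_0$ outside another event of probability at most $\eta/8$.

*The cells are not too short.* On $[-R_0-1,R_0]$, we have $p\ge p_*$ for a constant $p_*\in(0,1]$. Put $d_1=1$ and $d_{c+1}=p_*d_c^2/8$. By the Glivenko–Cantelli theorem, whose rate does not depend on $p$, the following holds for large $N$ with probability at least $1-\eta/4$. For every $c<C$, each interval of length $d_c/2$ in this range contains a fraction at least $p_*d_c/4$ of the data.

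Suppose that $V_c$ has length at least $d_c$, which is true for $c=1$. It then contains the interval $(t_c-d_c,\,t_c-d_c/2)$. Hence

$$
t_c-m_c\ \ge\ P_c\,(t_c-m_c)\ \ge\ \frac{d_c}2\cdot\frac{p_*d_c}4=d_{c+1}.
$$

The next cell contains $m_{c+1}=t_c+(t_c-m_c)$, so it has length at least $d_{c+1}$. By induction, all thresholds lie in $\mathcal T_R$ with $R=\max(R_0,1/d_C)$.
□
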